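\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defnt}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof that Cast Participation Implies\\ Guru Participation under Breadth-First Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy with ranked delegations, a delegation rule decides which casting voter, or guru, receives each delegated vote. Kotsialou and Riley's main theorem says that, under breadth-first delegation, a guru is never harmed by receiving a delegation, provided that the voting rule satisfies cast participation. This hypothesis means that casting is at least as good as abstaining, whatever the other voters delegate. We give a short, self-contained proof of the theorem for any number of alternatives. It consists of one exchange of walks and one application of the hypothesis. We also show that ordinary participation, which concerns only elections without delegations, can replace the hypothesis for two alternatives with strict ballots, but not for three alternatives.
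\end{abstract}

\section{Introduction}\label{sec:intro}

Liquid democracy lets a voter hand her vote to somebody else, who may hand it on in turn. The voter who finally casts it is called her \emph{guru}. Because a chosen delegate may abstain or lead into a cycle, some systems, such as Google Votes \citep{HL}, accept a ranked list of delegates. A vote can then reach several possible gurus, and a rule must choose among them.

\citet{KR} proposed \emph{breadth-first delegation}, which sends each vote along a shortest chain of delegations and uses the rankings to break ties. Their main result (their Theorem~3) is that, under this rule, every voting rule with \emph{cast participation} also has \emph{guru participation}. In words: if casting a ballot never hurts a voter, whatever the others delegate, then neither does receiving a delegation.

This paper proves that theorem in two short steps. First, we let votes travel along walks that may repeat voters. This does not change the rule, and it lets us splice two walks without checking where they intersect. Second, we let the delegating voter cast her guru's ballot in an auxiliary election, built so that the cast participation inequality there \emph{is} the guru participation inequality we want. The proof has no induction, counts no votes and uses no earlier result.

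The rest of this section reviews earlier proofs and fixes the model. Sections~\ref{sec:rule} and~\ref{sec:part} define the delegation rule and the two properties. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:versus}, which the proof does not need, examines the weaker hypothesis of ordinary participation, and Section~\ref{sec:con} concludes.

\subsection{Related work}

The argument of \citet{KR} has three ingredients.\footnote{Numbered statements of Kotsialou and Riley refer to the arXiv text. We have not compared it with the later proceedings version, which \citet{BDGLS} describe as treating majority voting on a binary issue.} Their Observation~2 deals with votes that avoid the new delegator, and their Lemma~2 with votes that pass through her. That lemma needs a separate case, settled by length inequalities, in which two spliced chains share a voter. Their Observation~1 then passes from the movement of votes to the outcome of the election, and is stated without proof. We keep their division of the votes into two kinds. In comparison, our proof has no case of intersecting chains, and it proves the passage to outcomes.

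The closest later work is by \citet{BDGLS}. They characterise the sequence rules that are \emph{confluent}, meaning that all votes leave a voter by the same edge (their Theorem~6). They deduce that breadth-first delegation is confluent (Corollary~7), show that confluent sequence rules satisfy a version of guru participation stated in voting weights (Proposition~12), and translate this into majority voting on a binary issue. Their result covers more delegation rules than ours. For breadth-first delegation, we need neither the characterisation nor voting weights, and we reach every voting rule with cast participation. The fact that a tail of a best walk is again best is not new: it is the principle of optimality of \citet{Bellman}, and here it amounts to confluence.

The idea of a delegator copying her guru's ballot appears in \citet{BS}, and \citet{BDGLS} formalise it as \emph{copy-robustness}. Breadth-first delegation is not copy-robust, which is why our auxiliary election also rewrites the other voters' lists. We have not seen this construction elsewhere. Participation and related axioms for other delegation rules are studied by \citet{CGN}, \citet{US} and \citet{TCE}.

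\subsection{Preliminaries}

We use the model of \citet{KR} with lighter notation. Let $\VV$ be a finite set of voters and $\A$ a set of alternatives. An \emph{election} $E$ divides $\VV$ into casting voters $V^c$, delegating voters $V^d$ and abstaining voters $V^a$. Each $i\in V^c$ submits a \emph{ballot} $\succ_i$, which is a preference relation over $\A$. Each $k\in V^d$ submits a strictly ranked list of some of the other voters. Lists may be empty, and so may the three sets.\footnote{Kotsialou and Riley nominally ask for three non-empty sets, although their Figure~1$(b)$ has no abstainer and their definition of cast participation constrains only $V^c$ and $V^d$. Under that convention, the auxiliary election of Section~\ref{sec:proof} must retain a delegator. It suffices to declare an abstainer a delegator with an empty list, which changes nobody's vote.} We write $E_{-k}$ for the election in which $k$ abstains and all other ballots and lists are as in $E$.

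A \emph{profile} assigns a ballot to each voter in some subset of $\VV$. A \emph{voting rule} $f$ maps profiles to outcomes, such as winners or rankings. We write $x\succeq_i y$ if a voter with ballot $\succ_i$ weakly prefers outcome $x$ to outcome $y$. This relation depends only on the ballot. The main theorem needs no other property of it, and $f$ need not be anonymous.

\section{Delegation graph and breadth-first delegation}\label{sec:rule}

The \emph{delegation graph} of an election has an edge $(k,l)$ of weight $x$ whenever $l$ is in position $x$ on the list of $k$. Thus only delegating voters have outgoing edges.

\begin{defnt}
A \emph{route} from $k\in V^d$ is a walk in the delegation graph from $k$ to a casting voter. A \emph{chain} is a route that repeats no voter. Of two routes from $k$, the \emph{better} one is the shorter or, if their lengths are equal, the one whose sequence of weights is lexicographically smaller.
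\end{defnt}

A route from $k$ is determined by its weights, and there are finitely many routes of each length. So a voter who has a route has a unique best route, and likewise a unique best chain.

\begin{defnt}
Under \emph{breadth-first delegation}, the \emph{guru} of $k\in V^d$ is the last voter on her best chain. If she has no chain, she has no guru. The profile $d^B(E)$ gives each casting voter her own ballot, and each delegator who has a guru the ballot of that guru.
\end{defnt}

This is Definition~8 of \citet{KR}, which asks for a chain that no chain to a different casting voter beats. Indeed, the best chain qualifies, and it beats every chain that ends elsewhere.

\begin{example}\label{ex:graph}
Let $i$ and $l$ cast. Let $j$ have the list $(i)$, let $m$ have the list $(l)$, and let $k_1$ and $k_2$ both have the list $(j,m)$. The chains from $k_1$ are $\langle k_1,j,i\rangle$ and $\langle k_1,m,l\rangle$, with weights $[1,1]$ and $[2,1]$. So the guru of $k_1$ is $i$, and it becomes $l$ if $j$ abstains. The same holds for $k_2$.
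\end{example}

\section{Cast and guru participation}\label{sec:part}

The two properties below are Definitions~4 and~5 of \citet{KR}, for the rule $d^B$.

\begin{defnt}\label{def:cast}
A voting rule $f$ satisfies \emph{cast participation} if, for every election $E$ and every casting voter $k$ of $E$,
\begin{equation}\label{eq:cast}
f(d^B(E))\succeq_k f(d^B(E_{-k})).
\end{equation}
\end{defnt}

\begin{defnt}
A voting rule $f$ satisfies \emph{guru participation} if, for every election $E$ and every delegating voter $j$ of $E$ with guru $i$,
\begin{equation}\label{eq:guru}
f(d^B(E))\succeq_i f(d^B(E_{-j})).
\end{equation}
\end{defnt}

Note that \eqref{eq:cast} ranges over all lists of the delegating voters. When $k$ abstains, the votes she held may therefore pass to other gurus.

\section{From cast participation to guru participation}\label{sec:proof}

We first show that a new delegation can move votes only to the guru who receives it.

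\begin{lemma}\label{lem}
Let $j$ have guru $i$ in $E$. Every delegator $k$ whose guru in $E$ is not $i$ has the same guru in $E$ and $E_{-j}$, or has none in either.
\end{lemma}

\begin{proof}
A best route repeats no voter, since cutting out a loop would shorten it. So in every election a voter's guru is the end of her best route.

If the best route from $k$ in $E$ visited $j$, it would continue along the best route from $j$, since otherwise substituting that continuation would improve it. It would then end at $i$. So the best route from $k$, if there is one, avoids $j$. The routes of $E_{-j}$ are exactly the routes of $E$ that avoid $j$. Hence $k$ keeps her best route, or still has none.
\end{proof}

The main theorem now takes a single use of the hypothesis.

\begin{theorem}[Kotsialou and Riley]\label{thm}
Under breadth-first delegation, every voting rule that satisfies cast participation satisfies guru participation.
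\end{theorem}

\begin{proof}
Let $j$ have guru $i$ in $E$. Form an election $E^*$ from $E$ by letting $j$ cast the ballot $\succ_i$, and by giving every other delegator $k$ a new list with at most two entries:
\begin{itemize}
\itemsep0cm
\item first $j$, if the guru of $k$ in $E$ is $i$;
\item then the guru of $k$ in $E_{-j}$, if she has one.
\end{itemize}
Nobody on these lists delegates, so in $E^*$ and $E^*_{-j}$ each delegator is assigned the first casting voter on her list, if any. In $E^*_{-j}$ this is her guru in $E_{-j}$. In $E^*$, the voters whose guru in $E$ is $i$ get the ballot $\succ_i$, and by Lemma~\ref{lem} the other delegators get what they get in $E$. Hence
\[
d^B(E^*)=d^B(E)\qquad\text{and}\qquad d^B(E^*_{-j})=d^B(E_{-j}).
\]
Since $j$ casts $\succ_i$ in $E^*$, inequality \eqref{eq:cast} for $j$ in $E^*$ is exactly \eqref{eq:guru}.
\end{proof}

The same argument gives Theorem~2 of \citet{KR}. It concerns \emph{depth-first delegation} $d^D$, which selects the chain with lexicographically smallest weights regardless of length.

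\begin{corollary}
Let $f$ satisfy cast participation, stated with either $d^B$ or $d^D$. Then \eqref{eq:guru} holds with $d^D$ in place of $d^B$ for every election whose delegation graph has no cycle.
\end{corollary}

\begin{proof}
Without cycles, every route is a chain and there are finitely many. No route is a proper initial part of another, so any two routes from a voter first differ at some weight. The second paragraph of the proof of Lemma~\ref{lem} now applies to the lexicographic order. Build $E^*$ from the depth-first gurus. The two rules agree on $E^*$ and on $E^*_{-j}$, so the proof of Theorem~\ref{thm} applies as well.
\end{proof}

\section{Cast versus ordinary participation}\label{sec:versus}

\emph{Ordinary participation} \citep{FB,Moulin} requires \eqref{eq:cast} only for elections without delegators. That is, adding one ballot to a profile never makes the outcome worse according to that ballot. The informal discussion in \citet{KR} does not separate this notion from Definition~\ref{def:cast}, so we record what happens to Theorem~\ref{thm} under the weaker reading.

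With two alternatives and strict ballots, the theorem survives. Here the outcomes are the two alternatives and possibly a tie, which both ballots rank between them. The next statement thus includes majority voting.

\begin{proposition}
With two alternatives and strict ballots, ordinary participation implies guru participation under breadth-first delegation.
\end{proposition}

\begin{proof}
Let $j$ have guru $i$ in $E$. By Lemma~\ref{lem}, we can turn $d^B(E_{-j})$ into $d^B(E)$ by deleting ballots opposite to $\succ_i$ and then adding copies of $\succ_i$, one at a time. By ordinary participation, each addition is weakly good for $i$. Each deletion is weakly bad according to the deleted ballot, and so is weakly good for $i$. Transitivity gives \eqref{eq:guru}.
\end{proof}

With three alternatives it does not survive.

\begin{proposition}
With three alternatives, plurality with a fixed tie-breaking order satisfies ordinary participation but violates guru participation under breadth-first delegation.
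\end{proposition}

\begin{proof}
An added ballot either leaves the plurality winner unchanged or makes its own top choice win, so ordinary participation holds. Now extend Example~\ref{ex:graph}. Let $i$ cast $a\succ_i b\succ_i c$. Let $l$ and two further casting voters rank $b$ first, and let five further casting voters rank $c$ first. The results are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
\textsc{election} & $a$ & $b$ & $c$ & \textsc{winner}\\
\midrule
$E_{-j}$ & 1 & 6 & 5 & $b$\\
$E$ & 4 & 4 & 5 & $c$\\
\bottomrule
\end{tabular}
\end{center}
Thus $i$ is strictly worse off when she receives the delegation of $j$.
\end{proof}

By Theorem~\ref{thm}, plurality therefore fails cast participation. That property can nevertheless be met with any finite number of alternatives. For instance, with complete strict ballots, fix an order of $\A$ and elect the first alternative that tops some ballot. Delegations do not affect this rule, and a new casting voter either changes nothing or gets her top choice.

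\section{Conclusion and future work}\label{sec:con}

Under breadth-first delegation, guru participation follows from cast participation because tails of best routes are best, and because the effect of a delegation can be reproduced by one casting voter in another election. The second step uses the fact that cast participation covers elections with delegations, and with three alternatives ordinary participation is not enough. It would be interesting to characterise the voting rules that satisfy cast participation for three or more alternatives, and to determine how much larger the class with guru participation is.

\begin{thebibliography}{10}

\bibitem[Behrens and Swierczek(2015)]{BS}
Jan Behrens and Bj\"orn Swierczek.
\newblock Preferential delegation and the problem of negative voting weight.
\newblock \emph{The Liquid Democracy Journal}, 3, 2015.

\bibitem[Bellman(1957)]{Bellman}
Richard Bellman.
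\newblock \emph{Dynamic Programming}.
\newblock Princeton University Press, 1957.

\bibitem[Brill et~al.(2022)]{BDGLS}
Markus Brill, Th\'eo Delemazure, Anne-Marie George, Martin Lackner, and Ulrike Schmidt-Kraepelin.
\newblock Liquid democracy with ranked delegations.
\newblock In \emph{Proceedings of AAAI}, 2022. arXiv:2112.07509.

\bibitem[Colley et~al.(2022)]{CGN}
Rachael Colley, Umberto Grandi, and Arianna Novaro.
\newblock Unravelling multi-agent ranked delegations.
\newblock \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022. arXiv:2111.13145.

\bibitem[Fishburn and Brams(1983)]{FB}
Peter~C. Fishburn and Steven~J. Brams.
\newblock Paradoxes of preferential voting.
\newblock \emph{Mathematics Magazine}, 56(4):207--214, 1983.

\bibitem[Hardt and Lopes(2015)]{HL}
Steve Hardt and Lia C.~R. Lopes.
\newblock Google Votes: A liquid democracy experiment on a corporate social network.
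\newblock Technical Disclosure Commons, 2015.

\bibitem[Kotsialou and Riley(2018)]{KR}
Grammateia Kotsialou and Luke Riley.
\newblock Incentivising participation in liquid democracy with breadth-first delegation.
\newblock arXiv:1811.03710, 2018. A later version appeared in \emph{Proceedings of AAMAS}, 2020.

\bibitem[Moulin(1988)]{Moulin}
Herv\'e Moulin.
\newblock Condorcet's principle implies the no show paradox.
\newblock \emph{Journal of Economic Theory}, 45:53--64, 1988.

\bibitem[Tyrovolas et~al.(2024)]{TCE}
Giannis Tyrovolas, Andrei Constantinescu, and Edith Elkind.
\newblock Unravelling expressive delegations: Complexity and normative analysis.
\newblock In \emph{Proceedings of AAAI}, 2024. arXiv:2312.11932.

\bibitem[Utke and Schmidt-Kraepelin(2023)]{US}
Markus Utke and Ulrike Schmidt-Kraepelin.
\newblock Anonymous and copy-robust delegations for liquid democracy.
\newblock In \emph{Proceedings of NeurIPS}, 2023. arXiv:2307.01174.

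\end{thebibliography}

\end{document}
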